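\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\newcommand{\ep}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Matrix Rearrangement Inequalities]{Matrix Rearrangement Inequalities for Two Eigenvalues and for Well-Conditioned Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $W$ be a product, in any order, of $m$ copies of $A$ and $n$ copies of $B$, where $A,B$ are positive semidefinite. When is $\|W\|\le\|A^mB^n\|$? Alaifari, Cheng, Pierce and Steinerberger proved this for $2\times 2$ matrices, and for sufficiently small perturbations of the identity with invertible commutator. We strengthen both results. First, the inequality holds in every dimension if one of the two matrices has at most two distinct eigenvalues; ``two'' cannot be replaced by ``three''. Second, it holds in every dimension for positive definite $A,B$ satisfying
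$$\log\cond(A^mB^n)\le \frac{\sqrt{1-h}}{30\,h},$$
where $\cond$ is the condition number and $h\in(0,1]$ measures how unevenly the two letters are distributed in $W$. For each $h<1$, this threshold is optimal up to an absolute constant over the class of words whose parameter is at most $h$. In particular, the commutator hypothesis near the identity is unnecessary.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Introduction.}
The norm of a product of positive matrices depends on the order of the factors, and one expects it to grow when equal factors are collected together. Let $A,B$ be symmetric positive semidefinite $N\times N$ matrices and consider a word
$$W=A^{m_1}B^{n_1}\cdots A^{m_k}B^{n_k},\qquad m=\sum_j m_j\ge 1,\qquad n=\sum_j n_j\ge 1,$$
with nonnegative integer exponents. The rearrangement inequality is the statement
\begin{equation}\label{main}
\|W\|\le\|A^mB^n\|,
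\end{equation}
where $\|\cdot\|$ is the operator norm. It is false in general. This paper gives two conditions on $A,B$ under which it is true, neither of which involves the dimension.

\subsection{Known results.}
The following results are the closest to ours.

\begin{itemize}
\item \textbf{L\"owner--Heinz inequality} (see \cite{bhatia}). If $0\le X\le Y$ and $0\le\theta\le1$, then $X^\theta\le Y^\theta$. We use this throughout.

\item \textbf{Trace inequalities} (Ando, Hiai and Okubo \cite{aho}, 2000). The trace analogue of (\ref{main}) holds when both matrices have at most two distinct eigenvalues. It can fail for $3\times3$ matrices; see Plevnik \cite{plevnik} and Carlen and Lieb \cite{cl}.

\item \textbf{Universally valid words} (Drury \cite{drury}, 2009). Drury determined the words for which (\ref{main}) holds for all $A,B$, using $3\times3$ counterexamples. One word for which it can fail is $AABABB$.

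\item \textbf{Dimension two} (Alaifari, Cheng, Pierce and Steinerberger \cite[Theorem 1]{acps}, 2020). If $N=2$, then (\ref{main}) holds for all words.

\item \textbf{Perturbations of the identity} (\cite[Theorem 2]{acps}). If $AB-BA$ is invertible, then (\ref{main}) holds for the pair $\Id+\ep A$, $\Id+\ep B$ when $0<\ep<\ep_0(A,B,m,n)$. Carlen and Lieb \cite[Theorem 2.8]{cl} have a related trace inequality for products of four powers. It needs no condition on the commutator, but its range of $\ep$ also depends on the matrices.
\end{itemize}

The commutator of two real symmetric matrices is skew-symmetric, so the hypothesis of \cite[Theorem 2]{acps} is never met when $N$ is odd. The authors of \cite{acps} ask whether it can be dropped, and they ask for other simple conditions implying (\ref{main}). Their work was prompted by the noncommutative arithmetic-geometric mean conjecture of Recht and R\'e. That conjecture is false \cite{lailim}, but Peng \cite{peng} proved a version for well-conditioned matrices with a dimension-free threshold. His result concerns an average over all orderings, whereas (\ref{main}) concerns a single one.

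\subsection{Statement of results.}
Our first result contains \cite[Theorem 1]{acps}.

\begin{theorem}[Rearrangement when one matrix has two eigenvalues]\label{t1}
Let $A,B$ be symmetric positive semidefinite matrices of any size. If at least one of them has at most two distinct eigenvalues, then (\ref{main}) holds for every word.
\end{theorem}

If both matrices have two eigenvalues, they split simultaneously into blocks of size at most two, and \cite{acps} applies. No such splitting is available in Theorem \ref{t1}, where the second matrix is arbitrary.

For the second result, write $\cond(M)=\|M\|\,\|M^{-1}\|$ and define the \emph{height} of $W$ by
$$h=\max\left|\frac jn-\frac im\right|,$$
where the maximum runs over all final segments of $W$, and $i,j$ count the letters $A,B$ in the segment. We have $h=1$ only for $A^mB^n$ and its transpose $B^nA^m$, for which (\ref{main}) is an equality. Every other word satisfies
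\begin{equation}\label{gap}
0<h\le 1-\frac1{\max(m,n)}.
\end{equation}

\begin{theorem}[Rearrangement for well-conditioned products]\label{t2}
Let $A,B$ be symmetric positive definite matrices of any size and let $W$ have height $h$. If
$$\log\cond(A^mB^n)\le\frac{\sqrt{1-h}}{30\,h},$$
then (\ref{main}) holds.
\end{theorem}

Only the ordered product has to be well-conditioned; $A$ and $B$ themselves may be far from the identity. The threshold also tends to infinity as the word becomes more evenly mixed. For $\Id+\ep A$ and $\Id+\ep B$, the logarithm in Theorem \ref{t2} is at most $\ep(m\|A\|+n\|B\|)$. Together with (\ref{gap}), this answers the question of \cite{acps} about the commutator, with an explicit range of $\ep$.

\begin{corollary}[Rearrangement near the identity]
Let $A,B$ be symmetric positive semidefinite matrices of any size, and let $\ep>0$ satisfy
$$\ep\,(m\|A\|+n\|B\|)\le\frac1{30\sqrt{\max(m,n)}}.$$
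Then (\ref{main}) holds for the pair $\Id+\ep A$, $\Id+\ep B$ and every word with $m$ copies of the first letter and $n$ copies of the second.
\end{corollary}

For $m=n$ and $\|A\|,\|B\|\le1$, the range is $\ep\le n^{-3/2}/60$. All three statements are sharp in the following sense.

\begin{theorem}[Sharpness]\label{t3}
There is an absolute constant $C_0$ for which the following hold with $3\times3$ matrices.
\begin{enumerate}
\item[(a)] Given $a_1>a_2>a_3\ge0$ and $b_1>b_2>b_3\ge0$, there are symmetric $A,B$ with these eigenvalues such that (\ref{main}) fails for $A^kBAB^k$ for all large $k$.
\item[(b)] For every $h\in(0,1)$, there are a word of height at most $h$ and positive definite $A,B$ with $\log\cond(A^mB^n)\le C_0\sqrt{1-h}/h$ for which (\ref{main}) fails.
\item[(c)] For every large $n$, there are $0\le A,B\le\Id$ and $0<\ep\le C_0n^{-3/2}$ such that (\ref{main}) fails for the word $A^{n-1}BAB^{n-1}$ evaluated at $\Id+\ep A$, $\Id+\ep B$.
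\end{enumerate}
\end{theorem}

Part (b) concerns the worst word of height at most $h$. Individual words can do better, since some satisfy (\ref{main}) unconditionally. Part (a) is a variant, with prescribed spectra, of the counterexamples in \cite{drury,cl}. We have not tried to optimize the constant $30$.

\section{Proof of Theorem 1}

The idea is to express an eigenvector of $W^TW$ through its components in one eigenspace of $A$, as in the Birman--Schwinger principle, and then to compare with a scalar problem.

By symmetry and continuity, we may assume that $A,B$ are positive definite and that $A$ has exactly two distinct eigenvalues. Suppose that (\ref{main}) fails. Scale $A$ so that its smaller eigenvalue is $1$, and then scale $B$ so that $\|W\|=1$. Thus $\lambda=\|A^mB^n\|^2<1$. Put
$$X=A^{2m}=\Id+(\theta^{-1}-1)\Pi,\qquad T=B^{2n},$$
where $0<\theta<1$ and $\Pi$ is an orthogonal projection. Then $T\le\lambda X^{-1}\le\lambda\Id$, and hence $(\Id-T)^{-1}\le(\Id-\lambda X^{-1})^{-1}$. For a unit vector $v$ in the range of $\Pi$, it follows that
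$$\langle(\Id-T)^{-1}v,v\rangle\le\frac1{1-\lambda\theta}<\frac1{1-\theta},\qquad \langle T(\Id-T)^{-1}v,v\rangle<\frac\theta{1-\theta},$$
the second inequality being the first minus $1$. Apply H\"older's inequality to the identity $\frac{x^t}{1-x}=(\frac1{1-x})^{1-t}(\frac x{1-x})^t$ and the spectral measure of $T$ at $v$. This gives
\begin{equation}\label{green}
\|\Pi\,T^t(\Id-T)^{-1}\Pi\|<\frac{\theta^t}{1-\theta}\qquad(0\le t\le1).
\end{equation}

We can write $W^TW=T^{q_\ell}X^{p_\ell}\cdots T^{q_1}X^{p_1}$ with $p_j,q_j\ge0$ and $\sum p_j=\sum q_j=1$. Extend the exponents to all integers $j$ with period $\ell$. Since $W^TW$ has the eigenvalue $1$, there is an $\ell$-periodic sequence of nonzero vectors with
$$u_{j+1}=T^{q_j}X^{p_j}u_j=T^{q_j}u_j+c_jT^{q_j}\Pi u_j,\qquad c_j=\theta^{-p_j}-1\ge0.$$
Define $t_j$ by $t_1=0$ and $t_{j+1}=t_j+q_j$. Iterating over one period and using $u_{j-\ell}=u_j$, we find
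\begin{equation}\label{renew}
u_j=\sum_{i=j-\ell}^{j-1}c_i\,T^{t_j-t_i}(\Id-T)^{-1}\Pi u_i,\qquad 0\le t_j-t_i\le1.
\end{equation}
The scalar sequence defined by $w_1=1$ and $w_{j+1}=\theta^{q_j-p_j}w_j$ is positive and $\ell$-periodic. It obeys the same recursion with $T,\Pi$ replaced by $\theta,1$. Therefore
$$w_j=\sum_{i=j-\ell}^{j-1}c_i\,\frac{\theta^{t_j-t_i}}{1-\theta}\,w_i.$$
Let $M=\max_j\|\Pi u_j\|/w_j$, which is positive by (\ref{renew}). Apply $\Pi$ to (\ref{renew}) at an index $j$ attaining the maximum. Since some $c_i$ is positive, (\ref{green}) yields
$$Mw_j=\|\Pi u_j\|<M\sum_{i=j-\ell}^{j-1}c_i\,\frac{\theta^{t_j-t_i}}{1-\theta}\,w_i=Mw_j.$$
This contradiction proves Theorem \ref{t1}. \qed

\section{Proof of Theorem 2}

Normalize $\|A^mB^n\|=1$ and set $X=A^{2m}$, $Y=B^{-2n}$, so that $X\le Y$. We apply the letters of $W$ to a vector one after another and measure the result in a norm that changes along the way. This norm comes from a weighted geometric mean of $X^s$ and $Y^s$, where $s$ is the current imbalance between the two letters. The length of the vector never increases, provided that a differential inequality holds which no longer involves the word (Lemma \ref{l3}). Lemmas \ref{l1} and \ref{l2} supply the estimates needed to prove it.

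Monotonicity of geometric means of powers is a familiar tool from the theory of Furuta's inequality \cite{furuta}. The use of Fourier integrals such as those in Lemma \ref{l1} to prove matrix inequalities goes back to Kosaki \cite{kosaki} and to Bhatia and Parthasarathy \cite{bp}.

We work in $\mathbb C^N$, with inner products linear in the first variable. We write $\widehat f(\xi)=\int e^{i\xi r}f(r)\,dr$, and integrals without limits are over $\R$.

\subsection{Three Lemmata}
Fix $0<s<1$ and put
$$\sigma=\frac{1-s}2,\qquad\alpha=\pi\sigma\in(0,\pi/2),\qquad S=\sin\alpha,\qquad C=\cos\alpha.$$
For $\xi\in\R$, let $\tau=\sinh\pi\xi$ and
$$\zeta=\sin\pi(\sigma-i\xi)=S\sqrt{1+\tau^2}-iC\tau.$$
Then $|\zeta|^2=S^2+\tau^2$ and $\re\zeta^2=S^2-\tau^2\cos2\alpha$. Define three kernels and a weight, all functions of $\xi$:
$$F=\frac{SC}{|\zeta|^2},\qquad G=\frac\pi{2\zeta^2},\qquad H=F+(1-s)G,\qquad\omega=\frac{1+\tau^2}{|\zeta|^4}.$$
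Euler's integral $\int_0^\infty t^{z-1}(t+x)^{-1}dt=\pi x^{z-1}/\sin\pi z$, valid for $0<\re z<1$ and $x>0$, gives
\begin{equation}\label{euler}
\int e^{i\xi r}\,\frac{e^{(1-\sigma)r}}{e^r+x}\,dr=\frac{\pi x^{-\sigma+i\xi}}\zeta,\qquad
\int e^{i\xi r}\,\frac{e^{\sigma r}}{e^r+x}\,dr=\frac{\pi x^{\sigma-1+i\xi}}{\overline\zeta}.
\end{equation}

\begin{lemma}\label{l1}
For $x,y>0$, the integral $\int k(\xi)\,x^{-\sigma-i\xi}y^{-\sigma+i\xi}\,d\xi$ with $k=F$, $G$, $\overline G$ equals, respectively,
$$\frac{y^s-x^s}{y-x},\qquad x^s\,\frac{\log y-\log x}{y-x},\qquad y^s\,\frac{\log y-\log x}{y-x},$$
where the quotients are derivatives if $x=y$. Moreover,
$$\frac43S^3\omega\le\re H\le\frac{2\pi}3S^3\omega,\qquad\int\frac{F^2}\omega\,d\xi\le S^2,\qquad\int\frac{|H|^2}\omega\,d\xi\le9S^3.$$
\end{lemma}

\begin{proof}
We have $\sin\pi s=2SC$ and
\begin{align*}
\frac\pi{\sin\pi s}\,\frac{y^s-x^s}{y-x}&=\int_0^\infty\frac{t^s\,dt}{(t+x)(t+y)}=\int\frac{e^{(1-\sigma)r}}{e^r+y}\,\frac{e^{(1-\sigma)r}}{e^r+x}\,dr,\\
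\frac{\log y-\log x}{y-x}&=\int_0^\infty\frac{dt}{(t+x)(t+y)}=\int\frac{e^{(1-\sigma)r}}{e^r+y}\,\frac{e^{\sigma r}}{e^r+x}\,dr.
\end{align*}
Plancherel's theorem and (\ref{euler}) give the first two formulas. The third follows from the second by exchanging $x,y$ and conjugating. Taking $x=y=1$ shows that $\int F=s$ and $\int\re H=1$.

Since $H=(SC|\zeta|^2+\alpha\overline\zeta^{\,2})/|\zeta|^4$, we have
$$|\zeta|^4\re H=S^2(SC+\alpha)+\tau^2(SC-\alpha\cos2\alpha),\qquad|\zeta|^4\im H=2\alpha SC\,\tau\sqrt{1+\tau^2}.$$
As functions of $\alpha$, both $SC+\alpha$ and $S$ vanish at $0$, and the ratio of their derivatives is the decreasing function $2C$. So $(SC+\alpha)/S$ decreases from $2$ to $\pi/2$. Similarly, $SC-\alpha\cos2\alpha$ and $S^3$ vanish at $0$, and the ratio of their derivatives is $4\alpha/(3S)\in[4/3,2\pi/3]$. Thus both $S^2(SC+\alpha)$ and $SC-\alpha\cos2\alpha$ lie between $\frac43S^3$ and $\frac{2\pi}3S^3$. This proves the bounds on $\re H$.

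Next, $F^2/\omega=S^2C^2/\cosh^2\pi\xi$ has integral $2S^2C^2/\pi\le S^2$. Finally, using $\alpha C\le S$ and $\alpha\le\pi S/2$,
$$\frac{(\re H)^2}\omega\le\frac{2\pi}3S^3\re H,\qquad\frac{(\im H)^2}\omega=\frac{4\alpha^2S^2C^2\tau^2}{|\zeta|^4}\le4\alpha^2SC\,F\le2\pi S^3F.$$
Integrating gives $\int|H|^2/\omega\le\frac{8\pi}3S^3\le9S^3$.
\end{proof}

For the next two lemmas, let $P,R$ be positive definite matrices such that, for some $\eta\in\{1,-1\}$ and $\kappa\ge1$,
\begin{equation}\label{pair}
\eta(R-P)\ge0,\qquad\kappa^{-1}P\le R\le\kappa P.
\end{equation}
Put $\delta=\kappa-1$ and $U=(\eta(R-P))^{1/2}$. For either sign we have $U^2\le\delta P$, that is,
\begin{equation}\label{small}
\|P^{-1/2}U\|^2=\|UP^{-1}U\|\le\delta.
\end{equation}
To a vector $u$ we associate the vector-valued functions
\begin{align*}
a(\xi)&=UP^{-\sigma+i\xi}u,&\phi(r)&=e^{(1-\sigma)r}U(e^r+P)^{-1}u,\\
b(\xi)&=UR^{-\sigma+i\xi}u,&\chi(r)&=e^{(1-\sigma)r}U(e^r+R)^{-1}u.
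\end{align*}
By (\ref{euler}), $\widehat\phi=\pi a/\zeta$ and $\widehat\chi=\pi b/\zeta$. We write $\|f\|_\omega^2=\int\|f(\xi)\|^2\omega\,d\xi$, and $\|f\|_2$ for the unweighted $L^2$ norm. The second lemma compares $a$ with $b$. Its factor $S^{-1/2}$ accounts for the square root in Theorem \ref{t2}.

\begin{lemma}\label{l2}
Under (\ref{pair}), we have $\|\phi-\chi\|_2\le\delta\|\chi\|_2$ and $\|a-b\|_\omega\le2\delta S^{-1/2}\|b\|_\omega$.
\end{lemma}

\begin{proof}
The resolvent identity gives $\phi-\chi=\eta\mu\chi$, where $\mu(r)=U(e^r+P)^{-1}U$. By (\ref{small}), $\|\mu(r)\|\le\delta$, which proves the first claim.

For the second, we pass to an equivalent weight. Put
$$\Omega=\omega|\zeta|^2=1+\frac{C^2}{S^2+\tau^2},\qquad\Omega_0=1+\frac{C^2}{S^2+\pi^2\xi^2}.$$
The expansion $\sinh^{-2}x=\sum_{k\in\mathbb Z}(x-i\pi k)^{-2}$ shows that $0\le x^{-2}-\sinh^{-2}x\le1/3$ for real $x\neq0$. Hence $\Omega\le\Omega_0\le\Omega+\frac13\le\frac43\Omega$. Let $J=(S+\pi\frac d{dr})^{-1}$ be the Fourier multiplier with symbol $(S-i\pi\xi)^{-1}$, and set
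$$\mathcal N(f)^2=\|f\|_2^2+C^2\|Jf\|_2^2=\frac1{2\pi}\int\Omega_0\|\widehat f(\xi)\|^2d\xi.$$
Then
\begin{equation}\label{equiv}
\|a-b\|_\omega^2\le\frac2\pi\,\mathcal N(\mu\chi)^2,\qquad\|b\|_\omega^2\ge\frac34\cdot\frac2\pi\,\mathcal N(\chi)^2.
\end{equation}

Let $\psi=J\chi$, so that $\chi=S\psi+\pi\psi'$. The product rule gives
$$J(\mu\chi)=\mu\psi-\pi J(\mu'\psi).$$
We have $-\mu'=\nu^*\nu$ with $\nu(r)=e^{r/2}(e^r+P)^{-1}U$. Since $t/(t+x)^2\le1/(4x)$, the bound (\ref{small}) gives
$$\|\nu(r)\|^2\le\frac\delta4,\qquad\int\nu^*\nu\,dr=UP^{-1}U\le\delta\,\Id.$$
So, for every unit vector $v$ and every $\xi$,
$$\big|\langle\widehat{\mu'\psi}(\xi),v\rangle\big|\le\|\nu\psi\|_2\,\|\nu v\|_2\le\frac\delta2\|\psi\|_2.$$
As $\int(S^2+\pi^2\xi^2)^{-1}d\xi=1/S$, Plancherel's theorem yields $\|J(\mu'\psi)\|_2^2\le\delta^2\|\psi\|_2^2/(8\pi S)$. Therefore
$$\|J(\mu\chi)\|_2\le\delta\Big(1+\sqrt{\frac\pi{8S}}\Big)\|J\chi\|_2\le1.63\,\delta S^{-1/2}\|J\chi\|_2.$$
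Together with the first claim, this gives $\mathcal N(\mu\chi)\le1.63\,\delta S^{-1/2}\mathcal N(\chi)$. The second claim now follows from (\ref{equiv}), because $1.63\sqrt{4/3}<2$.
\end{proof}

The third lemma is the differential inequality. A prime on $Z_s$ denotes the derivative in $s$.

\begin{lemma}\label{l3}
Assume (\ref{pair}) and let $Z_s=P^{-s/2}R^sP^{-s/2}$. If $0<s<1$ and $\log\kappa\le\sqrt{1-s}/(15s)$, then
$$\eta\big[(1-s)Z_s'+Z_s\log Z_s\big]\ge0.$$
\end{lemma}

\begin{proof}
Write $Z=Z_s$ and $K=\log R-\log P$. For a kernel $k$, define
$$\cI[k]=\eta\int k(\xi)\,P^{-\sigma-i\xi}U^2R^{-\sigma+i\xi}\,d\xi.$$
If $E_x$ and $\widetilde E_y$ are the spectral projections of $P$ and $R$, then
$$E_x\big(f(R)-f(P)\big)\widetilde E_y=\frac{f(y)-f(x)}{y-x}\,E_x(R-P)\widetilde E_y.$$
Hence Lemma \ref{l1} gives
$$R^s-P^s=\cI[F],\qquad P^sK=\cI[G],\qquad KR^s=\cI[\overline G].$$
Fix a vector $v$ and form $a,b,\phi,\chi$ from $u=P^{-s/2}v$. The definitions, (\ref{small}) and the Cauchy--Schwarz inequality give
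\begin{equation}\label{rules}
\eta\langle\cI[k]u,u\rangle=\int k\,\langle b,a\rangle\,d\xi,\qquad
\|P^{-s/2}\cI[k]u\|\le\sqrt\delta\,\Big(\int\frac{|k|^2}\omega\,d\xi\Big)^{1/2}\|b\|_\omega.
\end{equation}
Differentiation gives $Z'=\frac12P^{-s/2}(KR^s+R^sK)P^{-s/2}$, so
\begin{equation}\label{deriv}
\langle Z'v,v\rangle=\re\langle KR^su,u\rangle.
\end{equation}

\emph{Case 1: $s\ge2/5$.} Here $\log\kappa\le\sqrt{1-s}/6$. Since $e^{1/6}<6/5$ and $S\ge1-s$, convexity of the exponential shows that $\gamma:=\delta S^{-1/2}\le1/5$. Put
$$d=(Z-\Id)v=P^{-s/2}\cI[F]u,\qquad w=d+(1-s)P^{s/2}Ku=P^{-s/2}\cI[H]u.$$
We split (\ref{deriv}) as
$$\langle Z'v,v\rangle=\tfrac12\re\langle(KR^s+P^sK)u,u\rangle+\tfrac12\re\langle d,P^{s/2}Ku\rangle.$$
With (\ref{rules}), this leads to the identity
\begin{equation}\label{key}
\eta\Big\langle\big[(1-s)Z'+(Z-\Id)+\tfrac12(Z-\Id)^2\big]v,v\Big\rangle=\int\re H\,\re\langle b,a\rangle\,d\xi+\frac\eta2\re\langle d,w\rangle.
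\end{equation}
By Lemmas \ref{l1} and \ref{l2}, the integral is at least
$$\frac43S^3\|b\|_\omega^2-\frac{2\pi}3S^3\|b\|_\omega\|a-b\|_\omega\ge\Big(\frac43-\frac{4\pi}3\gamma\Big)S^3\|b\|_\omega^2.$$
By (\ref{rules}) and Lemma \ref{l1},
$$\|d\|\le\sqrt\delta\,S\|b\|_\omega,\qquad\|w\|\le3\sqrt\delta\,S^{3/2}\|b\|_\omega.$$
So the last term of (\ref{key}) has modulus at most $\frac32\gamma S^3\|b\|_\omega^2$.

The L\"owner--Heinz inequality gives $\|Z-\Id\|\le\delta\le1/5$. For $|x|\le1/2$, we have
$$\big|(1+x)\log(1+x)-x-\tfrac12x^2\big|\le\tfrac13|x|^3.$$
Thus replacing $(Z-\Id)+\frac12(Z-\Id)^2$ by $Z\log Z$ in (\ref{key}) costs at most $\frac\delta3\|d\|^2\le\frac13\gamma^2S^3\|b\|_\omega^2$. Altogether,
$$\eta\big\langle[(1-s)Z'+Z\log Z]v,v\big\rangle\ge\Big(\frac43-\frac{4\pi}3\gamma-\frac32\gamma-\frac13\gamma^2\Big)S^3\|b\|_\omega^2.$$
The factor in parentheses is positive for $\gamma\le1/5$.

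\emph{Case 2: $s<2/5$.} By the L\"owner--Heinz inequality $\eta(Z-\Id)\ge0$, and hence $\eta Z\log Z\ge0$. It suffices to show that $\eta Z'\ge0$. Let $\beta=5s/2<1$. The pair $(P^\beta,R^\beta)$ satisfies (\ref{pair}) with the same sign and with constant $\kappa^\beta\le e^{1/6}<6/5$. Also $Z_t(P,R)=Z_{t/\beta}(P^\beta,R^\beta)$ for all $t$. It is therefore enough to prove $\eta Z'\ge0$ when $s=2/5$ and $\delta\le1/5$.

In that situation, (\ref{rules}) and (\ref{deriv}) give
$$\eta\langle Z'v,v\rangle=\re\int\overline G\,\langle b,a\rangle\,d\xi=\frac1{2\pi}\re\int\frac\zeta{\overline\zeta}\,\langle\widehat\chi,\widehat\phi\rangle\,d\xi.$$
The multiplier $\zeta/\overline\zeta$ has modulus one, and its real part is
$$\frac{S^2+\tau^2\cos\pi s}{S^2+\tau^2}\ge\cos\pi s.$$
Writing $\phi=\chi+(\phi-\chi)$ and using Lemma \ref{l2}, we conclude that
$$\eta\langle Z'v,v\rangle\ge\big(\cos(2\pi/5)-\delta\big)\|\chi\|_2^2\ge0.\qedhere$$
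\end{proof}

\subsection{Conclusion of the proof of Theorem 2}
We may assume that $h<1$ and $\|A^mB^n\|=1$. With $X=A^{2m}$, $Y=B^{-2n}$ and $\kappa=\cond(A^mB^n)^2$, we have
$$X\le Y\le\kappa X,\qquad\log\kappa\le\frac{\sqrt{1-s}}{15s}\quad\text{for }0<s\le h.$$
Thus Lemma \ref{l3} applies on $(0,h]$ to $(P,R,\eta)=(X,Y,1)$ and to $(P,R,\eta)=(Y,X,-1)$.

We first record its consequence for powers of $Z_s$. Let $\theta(s)=c/(1-s)$ with $c$ constant, and consider an interval in $(0,h]$ on which $0\le\theta\le1$. Let $D_\theta$ be the Fr\'echet derivative of $Z\mapsto Z^\theta$ at $Z_s$. It preserves positive semidefiniteness, by the L\"owner--Heinz inequality, and it sends $Z_s\log Z_s$ to $\theta Z_s^\theta\log Z_s$. Since $\theta'=\theta/(1-s)$, Lemma \ref{l3} gives
\begin{equation}\label{mono}
\eta\,\frac d{ds}Z_s^{\theta(s)}=\frac\eta{1-s}\,D_\theta\big[(1-s)Z_s'+Z_s\log Z_s\big]\ge0.
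\end{equation}

Now read $W$ from right to left as a path $(p,q)$ from $(0,0)$ to $(1,1)$. Each $A$ increases $p$ by $1/m$ and each $B$ increases $q$ by $1/n$. We traverse the path continuously, so that an increment $t$ of $p$ applies $X^{t/2}$ and an increment $t$ of $q$ applies $Y^{-t/2}$. The imbalance $s=q-p$ satisfies $|s|\le h$ and vanishes at finitely many points, including both endpoints. Cutting the path at these points writes $W$ as a product of factors, on each of which $s$ has constant sign. We show that every factor is a contraction.

Consider a factor on which $s\ge0$, and let $u$ be the vector obtained by applying it, up to the point $(p,q)$, to an initial vector. The numbers $p/(1-s)$ and $(1-q)/(1-s)$ are nonnegative and add up to $1$. By the symmetry of the weighted geometric mean \cite[Chapter 4]{bhatia2}, we may therefore define
$$Q=Y^{s/2}\big(Y^{-s/2}X^sY^{-s/2}\big)^{\frac p{1-s}}Y^{s/2}=X^{s/2}\big(X^{-s/2}Y^sX^{-s/2}\big)^{\frac{1-q}{1-s}}X^{s/2}.$$
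We claim that the continuous function $\langle Qu,u\rangle$ is nonincreasing along the path.

While $q$ increases, $p$ and $Y^{s/2}u$ are constant and $s$ increases. The claim then follows from the first expression for $Q$ and (\ref{mono}) with $\eta=-1$. While $p$ increases, $q$ and $X^{s/2}u$ are constant and $s$ decreases. The claim then follows from the second expression and (\ref{mono}) with $\eta=1$. At both ends of the factor we have $s=0$ and $Q=\Id$, so the factor is a contraction.

The path of the reversed word $W^T$ is the image of the path of $W$ under $(p,q)\mapsto(1-p,1-q)$, which changes the sign of $s$. So a factor of $W$ with $s\le0$ is the transpose of a factor of $W^T$ with $s\ge0$, and it too is a contraction. Hence $\|W\|\le1$. \qed

\section{Proof of Theorem 3}

\subsection{Three eigenvalues}
For (a), we make the leading eigenvectors orthogonal, a device also used in \cite{cl}. Let $A=\operatorname{diag}(a_1,a_2,a_3)$ and $g=(e_2-e_3)/\sqrt2$. Let $B$ have the eigenvalues $b_1,b_2,b_3$, with respective eigenvectors
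$$f_1=\frac{e_2+e_3}{\sqrt2},\qquad f_2=\frac{e_1+g}{\sqrt2},\qquad f_3=\frac{e_1-g}{\sqrt2}.$$
Put $\rho=\max(a_1b_2,a_2b_1)<a_1b_1$. Since $f_1\perp e_1$, we have
$$\|A^jB^j\|\le a_2^jb_1^j+a_1^jb_2^j\le2\rho^j.$$
On the other hand,
$$\langle A^kBAB^kf_1,e_1\rangle=(a_1b_1)^k\langle Af_1,Be_1\rangle=(a_1b_1)^k\,\frac{(a_2-a_3)(b_2-b_3)}4.$$
So for all large $k$, the word $W_0=A^kBAB^k$ satisfies
\begin{equation}\label{w0}
\|W_0\|>2\rho^{k+1}\ge\|A^{k+1}B^{k+1}\|.
\end{equation}
This proves (a).

\subsection{A counterexample near the identity}
For small $\delta>0$, let
$$\Gamma=\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix},\qquad E=e_1e_1^T,\qquad X=\Id+\delta\Gamma,\qquad Y=X+\delta E.$$
Take $A=X^{1/(2n)}$ and $B=Y^{-1/(2n)}$. Then $\|A^nB^n\|\le1$, because $X\le Y$. With $t=1/n$, we have
$$W=A^{n-1}BAB^{n-1}=X^{1/2}VY^{-1/2},\qquad V=X^{-t/2}Y^{-t/2}X^{t/2}Y^{t/2}.$$
Let $u=e_3+(\delta/2-\delta^2/24)e_2$. Since $Eu=0$, we have $Xu=Yu$ and $\|X^{1/2}u\|=\|Y^{1/2}u\|$. Evaluating $\langle WY^{1/2}u,X^{1/2}u\rangle$ shows that $\|W\|>1$ as soon as
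$$f(t,\delta):=\langle X(V-\Id)u,u\rangle>0.$$

The function $f$ is analytic near $(0,0)$, and we claim that it is divisible by $\delta^5$. Expand $X(V-\Id)$ as a power series in the noncommuting variables $\delta\Gamma$ and $\delta E$. It vanishes when $E$ is replaced by $0$, so every monomial contains $\delta E$. The parts of a monomial to the left of its first $\delta E$ and to the right of its last $\delta E$ each contribute a factor of the form $\langle(\delta\Gamma)^ju,e_1\rangle$. For every $j\ge0$, this factor is divisible by $\delta^2$. The claim follows.

Next, $V=\Id+\frac{t^2}4[\log X,\log Y]+O(t^3)$. Using $Xu=Yu$, we get
\begin{align*}
\big\langle[\log X,\log Y]u,Xu\big\rangle&=\big\langle(X-Y)(\log Y)u,(\log X)u\big\rangle\\
&=-\delta\,\langle(\log Y)u,e_1\rangle\,\langle(\log X)u,e_1\rangle.
\end{align*}
For $c\in\{0,1\}$, the first rows of $\Gamma+cE$ and of its square are $(c,1,0)$ and $(c^2+1,c,1)$, and the $(1,3)$ entry of its cube is $c$. The logarithmic series therefore gives
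$$\big\langle\log\big(\Id+\delta(\Gamma+cE)\big)u,e_1\big\rangle=\Big(\frac c{12}-\frac1{24}\Big)\delta^3+O(\delta^4).$$
Combining these facts,
$$f(t,\delta)=t^2\delta^5\Big(\frac{\delta^2}{2304}+O(\delta^3)+O(t)\Big).$$

Choose $\delta=\Lambda n^{-1/2}$ with a sufficiently large absolute constant $\Lambda$. Then there is an $n_0\ge2$ such that $f>0$, and so (\ref{main}) fails, for all $n\ge n_0$. Both $A$ and $B$ have condition number $1+O(n^{-3/2})$. Dividing each by its least eigenvalue puts them in the form required by (c).

\subsection{Conclusion of the proof of Theorem 3}
It remains to prove (b). The word in the last example has height $1-1/n$, and $\log\cond(A^nB^n)=O(n^{-1/2})$. If $h\ge1-1/n_0$, take $n=\lfloor1/(1-h)\rfloor$. Then the height is at most $h$ and $1/n\le2(1-h)$, which gives (b) in this range.

If $h<1-1/n_0$, then $\sqrt{1-h}>n_0^{-1/2}$. It is thus enough to find a counterexample of height at most $h$ with $\log\cond(A^mB^n)=O(1/h)$. Fix a positive definite pair from (a) and a value of $k$ satisfying (\ref{w0}). The word $W=(W_0^TW_0)^j$ has $m=n=2j(k+1)$, and
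$$\|W\|=\|W_0\|^{2j}>2\rho^m\ge\|A^mB^m\|.$$
Each block $W_0$ or $W_0^T$ contains $k+1$ copies of each letter, so $W$ has height at most $1/(2j)$. Finally,
$$\log\cond(A^mB^m)\le m\log\big(\cond(A)\cond(B)\big)=O(j).$$
The choice $j=\lceil1/(2h)\rceil$ completes the proof. \qed

\end{document}
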